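\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wt}{W_{\mathrm{tot}}}

\title{\LARGE \bf The Envelope Bound for Single-Choice Welfare Games\\
via a Budget Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Price of Anarchy (PoA) does not depend on the units of individual payoffs when it is measured by Nash welfare. Shilov, Nax and Bolognani bounded this PoA for weighted single-choice welfare games with positive nonincreasing utilities and welfare exponents proportional to the weights. We give a simpler proof of their envelope bound, including the smoothness inequality for all pairs of profiles, with the same constant. We price the resources at their loads in one profile and hand them out according to the other. The prices add up to the total weight, and this identity is exactly the constraint that defines the constant. No regrouping of welfare by resources and no lemma on the geometric closure is needed. The proof applies unchanged to player-specific utilities and strategy sets. It yields the bound for pure Nash equilibria and for coarse correlated equilibria evaluated at expected payoffs, with value $2^p$ for power law utilities of degree at most $p$.
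\end{abstract}

\section{Introduction}

This paper rests on one observation: in a single-choice welfare game, the cost of decentralization can be bounded by adding up prices. To explain it, we first recall the efficiency measure, then the existing proofs, and finally the market argument that we use in their place.

The Price of Anarchy (PoA)~\cite{kp} compares the optimal welfare with the welfare of the worst equilibrium. If the utilities of different agents cannot be compared, social choice theory suggests measuring welfare by the weighted Nash product of their surpluses~\cite{roberts,ipoa}. Shilov, Nax and Bolognani~\cite{snb} adapted Roughgarden's smoothness framework~\cite{roughgarden} to this product. Their envelope bound \cite[Thm.~IV.4]{snb} concerns weighted players who each choose one resource, with utilities from a family $\F$ of positive nonincreasing functions and welfare exponents proportional to the weights. It states that such games are multiplicatively smooth with a constant $\Lambda_\F$ that depends only on the family, so that their PoA is at most $\Lambda_\F$.

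The closest earlier result is due to Bil\`o, Monaco, Moscardelli and Vinci~\cite{bilo}, who determined the Nash welfare PoA of pure equilibria in load balancing. They rewrite the welfare as a product over resources, relax the resulting ratio to an optimization problem, and bound its value by an expression involving two resources. The proof in~\cite{snb} starts with the same rewriting. It arrives at a function called the geometric closure, evaluated at a point that depends on the profiles, and then removes that dependence with a monotonicity lemma.

Work on markets uses a different kind of accounting, familiar from the first welfare theorem. Br\^anzei, Gkatzelis and Mehta \cite[Thm.~3.3]{bgm} show that the Fisher market mechanism with linear valuations has Nash welfare PoA at most $2$. They value each buyer's optimal bundle at the equilibrium prices and compare the sum of these values with the total budget. We borrow this idea, with weights as budgets and loads as prices.

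\emph{Contributions.} (i)~We prove the full envelope bound from one budget identity and one inequality for a single player (Section~\ref{sec:bound}). The step from smoothness to equilibria is included for completeness (Section~\ref{sec:smooth}), and no result of the papers above is used. (ii)~The same proof allows every player her own utility functions in $\F$ and her own set of available resources. The constant $\Lambda_\F$ and its value for power laws (Section~\ref{sec:power}) are those of~\cite{snb}.

\section{Framework}

\subsection{Game model and equilibrium}

A game $G$ has players $N=\{1,\dots,n\}$, profiles $S=\prod_i S_i$, and payoffs $\pi_i:S\to\mathbb{R}_{>0}$, understood as surpluses over receiving nothing. For a distribution $\sigma$ on $S$, put $\bar\pi_i(\sigma):=\E_{s\sim\sigma}[\pi_i(s)]$. Expected payoffs are assumed finite, which is automatic in Section~\ref{sec:envelope}.

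\begin{definition}[Equilibria]
A distribution $\sigma$ is a coarse correlated equilibrium (CCE) if
\begin{equation}\label{eq:cce}
\bar\pi_i(\sigma)\ge \E_{s\sim\sigma}[\pi_i(s_i',s_{-i})]
\quad\text{for all } i\in N,\ s_i'\in S_i .
\end{equation}
A profile is a pure Nash equilibrium (PNE) if the point mass on it is a CCE.
\end{definition}

Mixed Nash and correlated equilibria are also CCE.

\subsection{Social welfare and Price of Anarchy}

Given exponents $p_i>0$ with $\sum_i p_i=1$, the Nash welfare of a positive payoff vector $y$ is $W(y):=\prod_i y_i^{p_i}$. Following~\cite{snb}, we evaluate a distribution at its expected payoffs and set
\[
\poa_{\mathrm{CCE}}(G):=\sup_{s'\in S,\ \sigma\in\mathrm{CCE}(G)}
\frac{W(\pi(s'))}{W(\bar\pi(\sigma))}.
\]
When a PNE exists, $\poa(G)$ denotes the same supremum restricted to PNE. Neither quantity changes under individual rescalings $\pi_i\mapsto a_i\pi_i$ with $a_i>0$.

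\section{Multiplicative Smoothness}\label{sec:smooth}

\begin{definition}[Multiplicative smoothness~\cite{snb}]
Let $\Lambda\ge1$ and $0<\lambda\le1$. A game is $(\Lambda,\lambda)$-multiplicatively smooth if all $s,s'\in S$ satisfy
\begin{equation}\label{eq:ms}
\prod_i \pi_i(s_i',s_{-i})^{p_i}\ge
\Lambda^{-1}\,W(\pi(s'))^{\lambda}\,W(\pi(s))^{1-\lambda}.
\end{equation}
\end{definition}

Both equilibrium bounds of \cite[Thms.~III.3 and~III.4]{snb} follow from the standard smoothness argument~\cite{roughgarden}, written once on a logarithmic scale.

\begin{lemma}[Equilibrium bounds]\label{lem:eq}
Let $G$ be $(\Lambda,\lambda)$-multiplicatively smooth. If $\lambda=1$, then $\poa_{\mathrm{CCE}}(G)\le\Lambda$. For any $\lambda\in(0,1]$, if a PNE exists, then $\poa(G)\le\Lambda^{1/\lambda}$.
\end{lemma}

\begin{proof}
For a CCE $\sigma$ and any $s'$, condition~\eqref{eq:cce} and the concavity of the logarithm give
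\[
\log W(\bar\pi(\sigma))\ge
\E_{s\sim\sigma}\Big[\sum_i p_i\log\pi_i(s_i',s_{-i})\Big].
\]
Insert~\eqref{eq:ms}. For $\lambda=1$ we get $W(\bar\pi(\sigma))\ge\Lambda^{-1}W(\pi(s'))$. For a point mass on $s$ we get $W(\pi(s))^\lambda\ge\Lambda^{-1}W(\pi(s'))^\lambda$.
\end{proof}

\section{Envelope Bounds via a Budget Identity}\label{sec:envelope}

\subsection{Weighted single-choice welfare games}\label{sec:model}

Let $\mathcal{M}$ be a finite set of resources and $\F$ a family of nonincreasing functions $\mathbb{R}_{>0}\to\mathbb{R}_{>0}$. Player $i$ has a weight $w_i>0$, a nonempty strategy set $S_i\subseteq\mathcal{M}$, and a utility function $f_{i,j}\in\F$ for each $j\in S_i$. Loads and payoffs are
\[
k_j(s):=\sum_{i:\,s_i=j}w_i,\qquad
\pi_i(s):=f_{i,s_i}\big(k_{s_i}(s)\big).
\]
The welfare exponents are $p_i:=w_i/\Wt$, where $\Wt:=\sum_i w_i$. The games of~\cite{snb} are the case $S_i=\mathcal{M}$ and $f_{i,j}=f_j$. Restricted strategy sets appear in~\cite{bilo}, and player-specific payoffs go back to Milchtaich~\cite{milchtaich}.

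\subsection{Retention envelope and geometric closure}

The statement of the bound involves the geometric closure only at the point $1$. So does our proof, and we define only that value.

\begin{definition}[Envelope constant~\cite{snb}]
The retention envelope of $\F$ is
\begin{equation}\label{eq:psi}
\psi_\F(u):=\inf_{f\in\F,\ x>0}\frac{f((1+u)x)}{f(x)},\qquad u\ge0 .
\end{equation}
Its geometric closure at $1$ is
\begin{equation}\label{eq:gc}
\psi_\F^{\mathrm{gc}}(1):=\inf\Big\{\prod_m\psi_\F(u_m)^{\alpha_m}:
\sum_m\alpha_m u_m=1\Big\},
\end{equation}
where the infimum is over finite lists with $u_m\ge0$, $\alpha_m>0$ and $\sum_m\alpha_m=1$. Put $\Lambda_\F:=1/\psi_\F^{\mathrm{gc}}(1)$.
\end{definition}

If $\psi_\F^{\mathrm{gc}}(1)=0$, then $\Lambda_\F=\infty$ and the bounds below hold trivially.

\subsection{Envelope bound}\label{sec:bound}

\begin{theorem}[Envelope bound]\label{thm:main}
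In every game $G$ of Section~\ref{sec:model}, all profiles $s,s'$ satisfy
\begin{equation}\label{eq:main}
\prod_i\pi_i(s_i',s_{-i})^{p_i}\ge\Lambda_\F^{-1}\prod_i\pi_i(s')^{p_i}.
\end{equation}
Hence $\poa_{\mathrm{CCE}}(G)\le\Lambda_\F$, and $\poa(G)\le\Lambda_\F$ whenever a PNE exists.
\end{theorem}

Raised to the power $\Wt$, inequality~\eqref{eq:main} is the one stated in \cite[Thm.~IV.4]{snb}.

\begin{proof}
Give resource $j$ the price $k_j(s)$. Divide each resource among its users in $s'$ in proportion to their weights, and give any resource without users to player~$1$. Let $u_i\ge0$ be the price of what player $i$ receives, divided by $w_i$. Everything has been handed out, so
\begin{equation}\label{eq:budget}
\sum_i w_iu_i=\sum_j k_j(s)=\Wt .
\end{equation}

Player $i$ holds the fraction $w_i/k_j(s')\le1$ of the resource $j=s_i'$, so $u_i\ge k_j(s)/k_j(s')$. Her load in $(s_i',s_{-i})$ is therefore at most $w_i+k_j(s)\le(1+u_i)\,k_j(s')$. As $f_{i,j}$ is nonincreasing, \eqref{eq:psi} gives
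\begin{equation}\label{eq:player}
\pi_i(s_i',s_{-i})\ge\psi_\F(u_i)\,\pi_i(s').
\end{equation}

Multiply these inequalities with exponents $p_i$. By~\eqref{eq:budget} we have $\sum_ip_iu_i=1$, so $\prod_i\psi_\F(u_i)^{p_i}$ is one of the products in~\eqref{eq:gc}. This proves~\eqref{eq:main}, and Lemma~\ref{lem:eq} with $\lambda=1$ gives the PoA bounds.
\end{proof}

\begin{remark}[Relation to the earlier proofs]
The load estimate $w_i+k_j(s)\le k_j(s')+k_j(s)$ and the load ratios $k_j(s)/k_j(s')$ already occur in~\cite{bilo,snb}. Two stages of the proof in~\cite{snb} have disappeared.

First, that proof converts both sides of~\eqref{eq:main} into products over resources and introduces new exponents for them. The conversion uses the fact that all users of a resource have the same payoff. Here the players themselves index the list in~\eqref{eq:gc}, with their own welfare exponents, so neither the conversion nor that hypothesis is needed.

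Second, the load ratios in that proof have a mean $\bar u\le1$ that depends on $s$ and $s'$. One then needs the closure as a function, the monotonicity of the envelope, and the monotonicity of the closure \cite[Lemma~IV.3]{snb} to pass from $\bar u$ to $1$. Handing out all resources makes~\eqref{eq:budget} an equality, and the envelope and the closure enter only through their definitions.
\end{remark}

\subsection{Power law utilities}\label{sec:power}

For an integer $p\ge0$, let $\mathcal{P}^{\downarrow}(p)$ consist of the nonzero functions $f(x)=\sum_{d=0}^p c_dx^{-d}$ with all $c_d\ge0$. As in \cite[Cor.~IV.7]{snb}, the constant is evaluated by the AM--GM inequality.

\begin{corollary}\label{cor:power}
If $\F=\mathcal{P}^{\downarrow}(p)$, then $\Lambda_\F=2^p$. Thus the games of Section~\ref{sec:model} with these utilities satisfy $\poa_{\mathrm{CCE}}(G)\le2^p$.
\end{corollary}

\begin{proof}
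The function $x^pf(x)$ is nondecreasing for every $f\in\F$ and constant for $f(x)=x^{-p}$. Hence $\psi_\F(u)=(1+u)^{-p}$. Every list in~\eqref{eq:gc} satisfies
\[
\prod_m(1+u_m)^{\alpha_m}\le\sum_m\alpha_m(1+u_m)=2,
\]
with equality for the one-term list $\alpha_1=u_1=1$. So $\psi_\F^{\mathrm{gc}}(1)=2^{-p}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}[Tightness]
Bil\`o et al.~\cite{bilo} show that $2^p$ is tight for load balancing with polynomial latencies of degree at most $p$. With player-specific utilities, two players of unit weight and two resources suffice. Take $f_{i,i}(x)=2^px^{-p}$ and $f_{i,j}(x)=x^{-p}$ for $j\ne i$. In the profile $(2,1)$ each player gets $1$ whether she stays or moves, so this is a PNE. In the profile $(1,2)$ each gets $2^p$.
\end{remark}

\section{Conclusion}

We derived the envelope bound for weighted single-choice welfare games from the budget identity~\eqref{eq:budget} and the single-player inequality~\eqref{eq:player}. The identity involves no utilities, and the inequality compares two payoffs of the same player. The proof therefore makes no interpersonal comparison at any step. This suits the motivation of~\cite{snb}: rescaling one player's payoff generally destroys the assumption of common utilities, but it preserves the player-specific model and leaves the envelope unchanged.

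The argument does use that each player chooses one resource and that the welfare exponents are proportional to the weights. It would be interesting to know which other classes of games admit prices that certify multiplicative smoothness in the same way.

\begin{thebibliography}{9}

\bibitem{kp}
E.~Koutsoupias and C.~Papadimitriou, ``Worst-case equilibria,'' in \emph{Proc. STACS}, 1999, pp.~404--413.

\bibitem{roberts}
K.~W.~S. Roberts, ``Interpersonal comparability and social choice theory,'' \emph{Review of Economic Studies}, vol.~47, no.~2, pp.~421--439, 1980.

\bibitem{ipoa}
I.~Shilov, M.~He, H.~H. Nax, E.~Frazzoli, G.~Zardini, and S.~Bolognani, ``Invariant Price of Anarchy: a metric for welfarist traffic control,'' arXiv:2512.05843, 2025.

\bibitem{snb}
I.~Shilov, H.~H. Nax, and S.~Bolognani, ``Invariant Price of Anarchy and multiplicative smoothness,'' arXiv:2606.11397, 2026.

\bibitem{roughgarden}
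T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\bibitem{bilo}
V.~Bil\`o, G.~Monaco, L.~Moscardelli, and C.~Vinci, ``Nash social welfare in selfish and online load balancing,'' \emph{ACM Transactions on Economics and Computation}, vol.~10, no.~2, 2022. arXiv:2007.08263.

\bibitem{bgm}
S.~Br\^anzei, V.~Gkatzelis, and R.~Mehta, ``Nash social welfare approximation for strategic agents,'' in \emph{Proc. ACM EC}, 2017. Theorem numbering follows arXiv:1607.01569.

\bibitem{milchtaich}
I.~Milchtaich, ``Congestion games with player-specific payoff functions,'' \emph{Games and Economic Behavior}, vol.~13, no.~1, pp.~111--124, 1996.

\end{thebibliography}

\end{document}
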